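# Sampling and counting in random multi-dimensional knapsack problems with linearly many constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized multidimensional knapsack problem (GMDKP) concerns packings of $N$ item types, each available a bounded number of times, under $K$ weight constraints. Nakamura, Takahashi and Kabashima studied it for independent Gaussian weights and profits with $K=\alpha N$. They based a search heuristic on the canonical distribution over feasible packings, which they regarded as intractable and frozen. We ask whether it is. For their ensemble, at an inverse temperature $\beta$ at which the constraints bind, we prove that the following hold with high probability. (1) For fixed $\beta$, an explicit formula gives the partition function up to a factor $1+o(1)$. (2) For fixed $\beta$, the distribution can be sampled, and its partition function and marginals approximated, to any accuracy $\varepsilon$ in expected time polynomial in $N$ and $1/\varepsilon$. Adding or removing one item from a sample preserves feasibility with probability bounded away from zero. (3) For constant profits and $\log N\ll\beta\le N^{o(1)}$, the sampler takes time $\exp(O(\beta^2\log N))$ at fixed accuracy, whereas local Markov chains are trapped for time $\exp(\Omega(\beta^2/\log N))$.

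## 1. Introduction

Knapsack problems are basic models of combinatorial optimization, and counting their feasible solutions is a classical test case for randomized algorithms. We consider the version studied by Nakamura, Takahashi and Kabashima [1]. A packing is a vector $x\in\{0,\dots,L\}^N$, where $L$ is their $x^{\max}$. It has profit $v\cdot x$, and it is *feasible* if $w_\mu\cdot x\le CN$ for $\mu=1,\dots,K$.

Extending the replica analysis of [2], they evaluated the typical optimum for Gaussian data with $K=\alpha N$. They also proposed a search method guided by the marginals of the canonical distribution

$$\pi(x)=\frac1\Xi\,e^{\beta v\cdot x}\,\mathbf 1\{x\text{ is feasible}\}.\tag{1}$$

They approximated the marginals by belief propagation, on the grounds that direct evaluation takes exponential time and that Monte Carlo dynamics is frozen at every temperature. They noted that this approximation has no guarantee, because the weights have a non-zero mean. It is natural to ask whether (1) is really hard to sample.

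Two lines of earlier work suggest that it is. The first concerns counting knapsack solutions. After a mildly exponential algorithm [3], polynomial-time schemes were found for a fixed number of constraints [4–6], and they are now very fast for $K=1$ [7, 8]. Their running times are exponential in $K$ or worse. With $O(N)$ constraints one can encode the independent sets of a bounded-degree graph, so no worst-case scheme exists unless NP = RP [9].

The second concerns the binary perceptron, which also has $\alpha N$ dense random constraints. Its slow dynamics [10] is the evidence cited in [1]. Typical solutions of the symmetric perceptron are isolated at every density below capacity [11, 12]; see [13, 14] for recent freezing results, including ones for random integer programs. El Alaoui and Gamarnik [15] showed that stable algorithms cannot sample these solutions at any positive density.

We show that (1) can nevertheless be sampled in polynomial time at fixed $\beta$, and that the non-zero mean is the reason. Removing one item costs a bounded amount of free entropy and relaxes all the constraints at once. Consequently, a typical packing has only a bounded number of constraints per unit of slack. When $n$ variables remain undecided, about $\sqrt n$ constraints are still in doubt, while two completions have overlap about $1/\sqrt n$. These scales balance, so an annealed estimate of the weight of the completions is accurate enough to guide a sampler. To our knowledge, no polynomial-time sampler was known for this ensemble when the constraints bind.

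Several tools are borrowed. Sinclair and Jerrum [16] showed that crude estimates on a tree of partial solutions suffice for sampling, and [17] gives average-case versions. Our algorithm is a branching process in the spirit of [18, 19]. We use planting [20] and a conditional second moment, as in [21]. Lemma 1 is an annealed counterpart of Dyer's observation [5] that a small increase of capacity adds few solutions.

Section 2 defines the ensemble. Section 3 evaluates the partition function. Section 4 presents the sampler and then examines local dynamics. Section 5 lists open problems, and the appendices prove two lemmas.

## 2. Problem setup

We use the ensemble of [1]:

- $K=\lfloor\alpha N\rfloor$ with $\alpha>0$, and $L\ge1$ is fixed.
- $w_{\mu i}=W+\sigma_Wg_{\mu i}$, where the $g_{\mu i}$ are independent standard normals, $W,\sigma_W>0$ and $0<C/W<L$.
- The $v_i$ are independent $\mathcal N(V,\sigma_V^2)$ variables, independent of $g$, with $V>0$ and $\sigma_V\ge0$.

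Let $f(\theta)$ be the mean of the distribution on $\{0,\dots,L\}$ proportional to $e^{\theta x}$. We treat two regimes.

- **Regime I.** $\beta\ge0$ is fixed and $\mathbb E f(\beta v_1)>C/W$.
- **Regime II.** $\sigma_V=0$, $\beta\to\infty$ and $\beta\le N^{o(1)}$.

The inequality in regime I says that the constraints bind: without them, the knapsack would be overfilled. It holds for every $\beta>0$ if $C/W\le L/2$, as in the experiments of [1].

Define $\lambda$ and the product measure $\nu$ by

$$\sum_i f(\beta v_i-\lambda)=\frac{NC}W,\qquad \nu(x)\propto\prod_i e^{(\beta v_i-\lambda)x_i}.$$

In regime I, $\lambda$ converges in probability to the root $\lambda_\infty>0$ of $\mathbb Ef(\beta v_1-\lambda_\infty)=C/W$. In regime II, $\lambda=\beta V-f^{-1}(C/W)$. We set

$$\gamma=\frac W{\sigma_W},\qquad \Lambda=\lambda^2\log N,\qquad Q=\frac1N\mathbb E_\nu|x|^2,\qquad \ell(x)=\frac{NC}W-\sum_ix_i .$$

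A packing is feasible exactly when $g_\mu\cdot x\le\gamma\ell(x)$ for all $\mu$. The weight $e^{\beta v\cdot x}$ is proportional to $\omega(x)=\nu(x)e^{-\lambda\ell(x)}$.

Here $|\cdot|$ is the Euclidean norm. We write $\Phi$ and $\phi$ for the standard normal distribution function and density, and put $h=\phi/\Phi$. Constants depend only on the parameters of the ensemble and, in regime I, on $\beta$. "With high probability" (whp) means with probability $1-o(1)$.

Order the items so that $|v_i-V|$ is non-increasing. Whp at least half of them satisfy $|v_i-V|\le\sigma_V$, and for these $\beta v_i-\lambda$ is bounded. Thus whp, for a constant $\eta>0$,

$$\sum_{i>k}\operatorname{Var}_\nu(x_i)\ge4\eta(N-k)\quad\text{for all }k,\qquad \lambda=\Omega(1),\qquad \log N=O(\Lambda),\qquad\Lambda\le N^{o(1)}.\tag{2}$$

We condition on such profits. Finally, fix a vector $m$, depending only on $v$, whose entries are multiples of $1/N$ in $(0,L]$ with $|m_i-\mathbb E_\nu x_i|\le2/N$. It can be found by bisection on $\lambda$. If $\sigma_V=0$, we take all its entries equal.

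## 3. Analysis of the canonical distribution

Our approximation to $\Xi$ is its average conditioned on the $K$ numbers $g_\mu\cdot m$:

$$\hat\Xi=\sum_xe^{\beta v\cdot x}\prod_{\mu=1}^K\Phi\!\left(\frac{\gamma\ell(x)-(g_\mu\cdot m)(m\cdot x)/|m|^2}{\sqrt{|x|^2-(m\cdot x)^2/|m|^2}}\right).$$

A factor with zero denominator is read as the indicator that its numerator is non-negative.

**Theorem 1.** *In regimes I and II, $\Xi/\hat\Xi\to1$ in probability. Moreover, whp over the instance and $x\sim\pi$,*

$$\sum_ix_i=\frac{NC}W-(1+o(1))\frac{\sigma_W}W\sqrt{QN\log N}.$$

For example, let $L=1$ and $\sigma_V=0$, and let $\bar w_\mu$ be the average of row $\mu$. Then

$$\Xi=(1+o(1))\sum_{s=0}^N\binom Ns e^{\beta Vs}\prod_\mu\Phi\!\left(\frac{CN-s\bar w_\mu}{\sigma_W\sqrt{s(1-s/N)}}\right).$$

The theorem also shows that the order parameter $M=-\ell/\sqrt N$ of [1] tends to $-\infty$ under (1).

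### 3.1 Conditional averages

For $0\le k\le N$, let $P_k$ be the orthogonal projection onto $\{y:y_1=\dots=y_k=0,\ m\cdot y=0\}$. Let $\mathcal F_k$ be generated by the vectors $(I-P_k)g_\mu$, and write $\mathbb E_k$ for the corresponding conditional expectation. Thus $\mathcal F_k$ reveals the numbers $g_\mu\cdot m$ and the first $k$ columns. The conditional probability that $x$ is feasible is

$$p_k(x)=\prod_\mu\Phi\!\left(\frac{\gamma\ell(x)-g_\mu\cdot(I-P_k)x}{|P_kx|}\right).\tag{3}$$

The *type* of $x$ is the triple $(\sum_ix_i,\ m\cdot x,\ |x|^2)$. There are $O(N^4)$ types. A *node of level $k$* is a non-empty set consisting of all packings with a given type and given $x_1,\dots,x_k$. We write $A_k(x)$ for the node of level $k$ containing $x$.

The nodes form a tree under inclusion, with the set of all packings as a root at level $-1$. The leaves are single packings. The quantities $\ell(x)$, $(I-P_k)x$ and $|P_kx|$ are constant on a node of level $k$, and hence so is $p_k$. For such a node put

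$$Z(A)=\sum_{x\in A}\omega(x)\mathbf 1\{x\text{ is feasible}\},\qquad \hat Z(A)=\mathbb E_kZ(A)=\omega(A)\,p_k(A).$$

At the root we write $Z$ and $\hat Z=\mathbb E_0Z$. Then $Z/\hat Z=\Xi/\hat\Xi$.

Given $\mathcal F_0$, the *planted law* $\mathbb P^*$ of $(x,g)$ has density $\omega(x)\mathbf 1\{x\text{ is feasible}\}/\hat Z$ with respect to counting measure times the law of $g$. Its $x$-marginal is $\hat\pi(x)=\omega(x)p_0(x)/\hat Z$.

The next two lemmas hold on an $\mathcal F_0$-measurable event of probability $1-o(1)$, on which we work from now on. They are proved in Appendices A and B.

**Lemma 1.** *We have $\hat Z\ge\exp(-N^{1/2+o(1)})$, and:*

*(a) $\sum_x\hat\pi(x)^2/\nu(x)\le e^{O(\Lambda)}$;*

*(b) $\mathbb E^*\,p_k(x)^{-1/2}\le\exp O(\Lambda+\sqrt{n\Lambda})$ for $0\le k<N$ and $n=N-k$.*

Call a level-0 node $A$ *dominant* if $\hat\pi(A)\ge N^{-5}$. The other level-0 nodes have total $\hat\pi$-mass $O(1/N)$. Write $\kappa=|P_0x|$, and let $b_\mu=b_\mu(x)$ be the arguments of $\Phi$ in (3) for $k=0$.

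**Lemma 2.** *There is a constant $\delta\in(0,1/2)$ such that, uniformly over $x$ in dominant nodes $A$:*

*(a) $\kappa^2\ge\eta N$, $\ \nu(A)\ge e^{-O(\Lambda)}$, $\ -\log p_0(x)\le N^{1/2+o(1)}$ and $\max_\mu|b_\mu|=O(\sqrt{\log N})$;*

*(b) $\kappa^{-1}\sum_\mu h(b_\mu)=(1+o(1))\lambda/\gamma$;*

*(c) $\ell(x)=(1+o(1))\gamma^{-1}\sqrt{QN\log N}$;*

*(d) $\sum_\mu\exp(-\tfrac23(b_\mu)_+^2)\le N^{1/2-\delta}$.*

### 3.2 Two replicas

Let $\Phi_r(b)$ be the probability that two standard normals with correlation $r$ are both at most $b$. We use the classical identity

$$\Phi_r(b)-\Phi(b)^2=\int_0^r\frac{e^{-b^2/(1+s)}}{2\pi\sqrt{1-s^2}}\,ds.\tag{4}$$

We also use Nelson's hypercontractive inequality [22], which gives $\Phi_r(b)\le\Phi(b)^{2/(1+r)}$ for $0\le r\le1$. Together they imply, for all $r\in[-1,1]$,

$$\Phi_r(b)/\Phi(b)^2\le\Phi(b)^{-2r_+}.\tag{5}$$

Consider a node $A$ of level $k$, with $0\le k<N$ and $\hat Z(A)>0$. Put

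$$n=N-k,\qquad S=-\log p_k(A),\qquad D(A)=\mathbb E_kZ(A)^2/\hat Z(A)^2 .$$

Let $\nu_k(A)$ be the $\nu$-probability of $A$ conditioned on its first $k$ coordinates. Call $A$ *regular* if $|P_kx|^2\ge\eta n$ on $A$. For regular $A$, draw $x,x'$ independently from $\nu(\cdot\mid A)$ and put $r=P_kx\cdot P_kx'/|P_kx|^2$.

**Lemma 3.** *Always $D(A)\le e^S$. If $A$ is regular, then*

$$D(A)\le\mathbb E\,e^{2Sr_+},\qquad \mathbb E\,e^{sr_+}\le\nu_k(A)^{-2}\exp O(1+s^2/n)\quad(s\ge0).\tag{6}$$

*Furthermore, $\nu\{x:A_k(x)\text{ is not regular}\}=O(e^{-\Omega(n)})$.*

*Proof.* The first claim follows from $Z(A)\le\omega(A)$. On $A$ the weight $\omega$ is proportional to $\nu$. Hence $D(A)$ is the average over $x,x'$ of the product over rows of $\Phi_r(b)/\Phi(b)^2$, where $b$ runs over the arguments in (3). Inequality (5) gives the first bound in (6).

Let $y$ and $y'$ be the restrictions of $x-m$ and $x'-m$ to the coordinates $i>k$. Let $e$ be the unit vector along the corresponding restriction of $m$. Since $e\cdot y=e\cdot y'$ on $A$,

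$$P_kx\cdot P_kx'=y\cdot y'-(e\cdot y)^2\le y\cdot y'.$$

So $r_+\le(y\cdot y')_+/(\eta n)$. Removing the conditioning on the two types costs a factor $\nu_k(A)^{-2}$. After this, $y\cdot y'$ is a sum of $n$ independent bounded terms with mean at most $4n/N^2$. Hoeffding's lemma gives the second bound in (6).

Finally, $|P_kx|^2=|y|^2-(e\cdot y)^2$. By (2) and Hoeffding's inequality, $|y|^2\ge2\eta n$ and $(e\cdot y)^2\le\eta n$ outside a set of $\nu$-measure $O(e^{-\Omega(n)})$. ∎

### 3.3 Proof of Theorem 1

Let $A$ be dominant. For $r\le1/2$, use (4) when $b_\mu\ge0$, and use (5) with Lemma 2(a) when $b_\mu<0$. This gives

$$\log\frac{\Phi_r(b_\mu)}{\Phi(b_\mu)^2}\le O(r_+\log N)\,e^{-\frac23(b_\mu)_+^2}.$$

Put $r_0=N^{-1/2+\delta/2}$. By Lemma 2(d), the pairs with $r\le r_0$ contribute at most $1+o(1)$ to $D(A)$.

By (6), Lemma 2(a) and a Chernoff bound,

$$\mathbb P(r>r_0)\le\exp\big(O(\Lambda)-\Omega(N^\delta)\big),\qquad \mathbb E\,e^{4Sr_+}\le\exp(N^{o(1)}).$$

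By (5) and the Cauchy–Schwarz inequality, the pairs with $r>r_0$ therefore contribute $o(1)$.

Thus $D(A)=1+o(1)$ uniformly over dominant nodes. Summing over all level-0 nodes gives

$$\mathbb E_0\big|Z/\hat Z-1\big|\le\sum_{A\text{ dominant}}\hat\pi(A)\sqrt{D(A)-1}+O(1/N)=o(1).\tag{7}$$

This proves the first claim. The left side of (7) is also the $L^1$ distance between $\mathbb P^*$ and the actual conditional law of $(x,g)$ with $x\sim\pi$. The second claim now follows from Lemma 2(c). ∎

## 4. Sampling algorithms

### 4.1 A branching process guided by conditional averages

We count operations on real numbers, including evaluations of $\exp$ and $\Phi$. Drawing a Poisson variable costs one plus its value. The parameters of the ensemble are known to the algorithm.

For each $k$, dynamic programming tabulates the sum of $\exp(\beta\sum_{i>k}v_ix_i)$ over suffixes with given contributions to the type. This takes $O(N^5)$ operations in total. With these tables and (3), we can compute $\hat\Xi$ and any ratio $\hat Z(B)/\hat Z(A)$ in polynomial time.

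> **Algorithm 1**
>
> **Input:** the instance, $\beta$ and an integer $R$.
>
> 1. Place $R$ particles at the root.
> 2. For $k=0,\dots,N$, for each particle at a node $A$ of level $k-1$, and for each child $B$ of $A$: place an independent Poisson number of particles at $B$, with mean $\hat Z(B)/\hat Z(A)$.
> 3. Let $T$ be the number of particles at level $N$.
>
> **Output:** $\tilde\Xi=\hat\Xi\,T/R$, and the position $\tilde x$ of a uniformly chosen particle at level $N$. If $T=0$, set $\tilde x=0$.

**Theorem 2.** *In regimes I and II there is a constant $B_0$ such that, whp over the instance, the following holds for all $\varepsilon\in(0,1)$. With $R=\lceil e^{B_0\Lambda}\varepsilon^{-5}\rceil$, Algorithm 1 has expected running time $e^{O(\Lambda)}\varepsilon^{-5}$, and*

$$\mathbb E\big|\tilde\Xi/\Xi-1\big|\le\varepsilon,\qquad d_{\rm TV}\big(\mathrm{Law}(\tilde x),\pi\big)\le\varepsilon .$$

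*The expected time is thus $N^{O(1)}\varepsilon^{-5}$ in regime I and $N^{O(\beta^2)}\varepsilon^{-5}$ in regime II.*

Averaging $O(\varepsilon^{-2}\log N)$ outputs gives all marginals of (1) to additive error $O(\varepsilon)$.

*Proof.* Almost surely, a node with $\hat Z(A)=0$ has $\hat Z=0$ on all its descendants. We omit such nodes.

**Step 1: running time.** One initial particle has on average $\hat Z(A)/\hat Z$ descendants at $A$. At each level, the sum of these ratios has $\mathbb E_0$-mean one. By Markov's inequality, whp their sum over the whole tree is at most $N^2$. The expected running time is then $RN^{O(1)}$.

**Step 2: a moment of the branching process.** Fix the instance. Let $Y_A$ be the number of level-$N$ descendants of one particle at $A$. Since $\hat Z$ and $Z$ agree on leaves, $\mathbb EY_A=Z(A)/\hat Z(A)$.

If $A$ is not a leaf, then $Y_A$ is compound Poisson. Taking $Y_A$ and $Y_B$ independent, the size-bias identity for such sums gives

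$$\mathbb EY_A^{5/4}=\sum_{B\text{ child of }A}\frac{\hat Z(B)}{\hat Z(A)}\,\mathbb E\big[Y_B(Y_B+Y_A)^{1/4}\big]\le\sum_B\frac{\hat Z(B)}{\hat Z(A)}\,\mathbb EY_B^{5/4}+(\mathbb EY_A)^{5/4}.$$

The inequality uses subadditivity and concavity of $t^{1/4}$. By induction from the leaves, the variable $Y$ belonging to the root satisfies

$$\mathbb EY^{5/4}\le\mathcal R:=\frac1{\hat Z}\sum_{\text{all nodes }A}Z(A)^{5/4}\,\hat Z(A)^{-1/4}.\tag{8}$$

**Step 3: whp $\mathcal R\le e^{O(\Lambda)}$.** By Theorem 1, the root and the leaves contribute $O(1)$ whp. For a node of level $k$ with $0\le k<N$, Hölder's inequality gives

$$\mathbb E_kZ(A)^{5/4}\le\hat Z(A)^{5/4}D(A)^{1/4}.$$

The $\mathbb E_0$-mean of the level-$k$ part of $\mathcal R$ is therefore at most $\mathbb E^*D(A_k(x))^{1/4}$.

Write Lemma 1(b) as $\mathbb E^*e^{S/2}\le\exp(B'\Lambda+B'\sqrt{n\Lambda})$, and put $S_*=4B'\sqrt{n\Lambda}$. By Lemma 1(a) and Cauchy–Schwarz, every function $F$ of $x$ alone satisfies

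$$\mathbb E^*F\le e^{O(\Lambda)}(\mathbb E_\nu F^2)^{1/2}.\tag{9}$$

We apply Lemma 3 in three cases.

- If $S>S_*$, then $D^{1/4}\le e^{S/4}\le e^{S/2-S_*/4}$. This case contributes at most $e^{B'\Lambda}$.
- If $S\le S_*$ and the node is regular, then $D^{1/4}\le e^{O(\Lambda)}\nu_k(A_k(x))^{-1/2}$. Now $\mathbb E_\nu\,\nu_k(A_k(x))^{-1}$ is at most the number of types. By (9), this case contributes $e^{O(\Lambda)}$.
- If $S\le S_*$ and the node is not regular, then $D^{1/4}\le e^{S_*/4}$. By (9), this case contributes at most $\exp(O(\Lambda+\sqrt{n\Lambda})-\Omega(n))\le e^{O(\Lambda)}$.

Summing over $k$ and applying Markov's inequality proves the claim.

**Step 4: accuracy.** The von Bahr–Esseen inequality [23] states that $\mathbb E|\sum X_j|^p\le2\sum\mathbb E|X_j|^p$ for independent centred variables and $1\le p\le2$. The total $T$ is a sum of $R$ independent copies of $Y$, and whp $\mathbb EY=Z/\hat Z\ge1/2$. Taking $p=5/4$ and using (8), we obtain

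$$\mathbb E\big|\tilde\Xi/\Xi-1\big|=\mathbb E\big|T/\mathbb ET-1\big|=O(\mathcal R^{4/5}R^{-1/5})\le\varepsilon$$

if $B_0$ is large enough.

Let $T_x$ be the number of particles at the leaf $x$. Then $\mathbb ET_x=\pi(x)\,\mathbb ET$, and so

$$\sum_x\Big|\mathbb E\big[T_x/T;\,T>0\big]-\pi(x)\Big|\le\mathbb E\big|T/\mathbb ET-1\big|\le\varepsilon .$$

In particular $\mathbb P(T=0)\le\varepsilon$, and the total variation bound follows. ∎

### 4.2 Local moves and the onset of trapping

We next examine when the frozen picture is correct. Let $w\sim\mathcal N(W,\sigma_W^2)$, and let $e_i$ be the $i$th coordinate vector.

**Theorem 3.** *Draw the instance and then $x\sim\pi$.*

*(i) In regime I, the slacks $CN-w_\mu\cdot x$ converge in distribution to a Poisson process on $[0,\infty)$ of intensity $\lambda_\infty/W$. Choose a sign, and then choose $i$ uniformly among the indices with $0\le x_i\pm1\le L$. Then*

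$$\mathbb P(x\pm e_i\text{ is feasible})\to\exp\!\big(-\lambda_\infty\,\mathbb E(\pm w)_+/W\big)>0 .$$

*(ii) In regime II, suppose that $\beta/\log N\to\infty$. There is a constant $c>0$ such that the following holds whp, with $J=\lfloor c\beta^2/\log^2N\rfloor$. The $\ell_1$-ball of radius $J$ around $x$ has $\pi$-measure $e^{-\Omega(N)}$. Every Markov chain with stationary law $\pi$ and steps of $\ell_1$-length at most $J$, started at $x$, stays in this ball for $\exp(c\beta^2/\log N)$ steps with probability $1-o(1)$.*

*Proof.* By (7), we may work under $\mathbb P^*$ and condition on a packing $x$ in a dominant node. The rows are then independent. The rescaled slack $s_\mu=\gamma\ell(x)-g_\mu\cdot x$ has density

$$\frac{\phi(b_\mu-s/\kappa)}{\kappa\,\Phi(b_\mu)}=(1+o(1))\frac{h(b_\mu)}\kappa\qquad(0\le s\le N^{1/4}).\tag{10}$$

Each of these densities is $O(\sqrt{\log N/N})$. By Lemma 2(b), their sum is $(1+o(1))\lambda/\gamma$.

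Let $z$ be a non-zero integer vector with $\|z\|_1\le N^{1/4}$. Row $\mu$ rejects $x+z$ exactly when

$$s_\mu<g_\mu\cdot z+\gamma\sum_iz_i .\tag{11}$$

The orthonormal vectors $m/|m|$ and $P_0x/\kappa$ have entries $O(N^{-1/2})$. So the components of $z$ along them are $O(N^{-1/4})$. When $s_\mu\le N^{1/4}$, the components of $g_\mu$ along them are $O(\sqrt{\log N})$, and the remaining components are independent standard normals. Hence, given any value $s_\mu\le N^{1/4}$,

$$g_\mu\cdot z\sim\mathcal N\big(o(1),\,|z|^2-o(1)\big),\tag{12}$$

uniformly in $\mu$ and $z$.

(i) The actual slacks are $\sigma_Ws_\mu$, so the Poisson limit follows from (10). Now take $z=\pm e_i$. Whp all entries of $g$ are $O(\sqrt{\log N})$, and then no row with $s_\mu>N^{1/4}$ rejects. The events that $s_\mu\le N^{1/4}$ and row $\mu$ rejects are independent and have uniformly small probabilities. By (10)–(12), these probabilities sum to

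$$\frac{\lambda_\infty}\gamma\,\mathbb E\big(\pm(g_{11}+\gamma)\big)_++o(1)=\frac{\lambda_\infty}W\,\mathbb E(\pm w)_++o(1),$$

where the expectations are under the original Gaussian law. This gives the stated limit.

(ii) We use a short-distance first moment, as in [11], together with the cost of removing items. Let $\mathcal S$ be the shell of packings $x+z$ with $J<\|z\|_1\le2J$. It has at most $e^{3J\log N}$ elements, and $|z|>\sqrt J$ for each of them.

Suppose that $\gamma\sum_iz_i\ge-\sqrt J$. Then row $\mu$ rejects whenever $s_\mu\le\sqrt J$ and $g_\mu\cdot z>2\sqrt J$. By (10) and (12), $x+z$ is feasible with probability at most $\exp(-\Omega(\beta\sqrt J))$.

If instead $\gamma\sum_iz_i<-\sqrt J$, then $\pi(x+z)\le\pi(x)\exp(-\beta V\sqrt J/\gamma)$.

The constants in these two bounds do not depend on $c$, and $J\log N\le\sqrt c\,\beta\sqrt J$. For small $c$, a union bound shows that whp no packing of the first kind is feasible. Summing over the second kind then gives

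$$\pi(\mathcal S)\le\pi(x)\exp(-2c\beta^2/\log N).$$

A chain that leaves the ball must visit $\mathcal S$. By stationarity, its probability of being in $\mathcal S$ at any given time is at most $\pi(\mathcal S)/\pi(x)$. A union bound over time proves the trapping statement.

Finally, $\ell(x)\ge0$, so $\pi(x)\le\nu(x)/Z=e^{-\Omega(N)}$ by Lemma 1 and Theorem 1. The ball has measure at most $(2N+1)^Je^{\beta VJ}\pi(x)=e^{-\Omega(N)}$. ∎

## 5. Summary

For the Gaussian GMDKP with $\alpha N$ binding constraints, we showed that the canonical distribution at fixed temperature is typically tractable. It has a polynomial-time sampler, its partition function has an explicit asymptotic formula, and single-item moves from a sample succeed with positive probability. For constant profits and $\log N\ll\beta\le N^{o(1)}$, local chains are trapped for a superpolynomial time. In that range, the exponents of our sampler and of the trapping time are both $\beta^2$ up to a factor of order $\log N$.

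Several questions remain open. We have not shown that a local chain mixes rapidly at fixed $\beta$. Our guarantee covers (1) itself, but not the conditioned instances produced by later steps of the search method of [1]. The exponent of the running time depends on the parameters and has not been optimized. The proofs also rely on Gaussian weights, and an extension to bounded positive weights would be of interest.

## Appendix A. Proof of Lemma 1

**A one-variable profile.** The numbers $a_\mu=g_\mu\cdot m/|m|$ are independent standard normals and generate $\mathcal F_0$. Whp $\max_\mu|a_\mu|\le2\sqrt{\log N}$ and at least $K/3$ of them are positive. We assume both.

Put $u=m\cdot x/|m|\in[0,L\sqrt N]$, so that $b_\mu(x)=(\gamma\ell-a_\mu u)/\kappa$. Define

$$\bar u=|m|,\qquad\bar\kappa^2=\mathbb E_\nu|x-m|^2\ge4\eta N,\qquad d(x)=|u-\bar u|+|\kappa-\bar\kappa| .$$

Both $\bar u$ and $\bar\kappa$ are of order $\sqrt N$, and $\bar u^2+\bar\kappa^2=QN+O(1)$. Since $\kappa^2=|x-m|^2-(u-\bar u)^2$, we have

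$$d\le2|u-\bar u|+\big||x-m|^2-\bar\kappa^2\big|/\bar\kappa .$$

Hoeffding's inequality therefore gives

$$\nu(d\ge t)=O(e^{-\Omega(t^2)}).\tag{A1}$$

For real $\ell$, set

$$\bar b_\mu(\ell)=\frac{\gamma\ell-a_\mu\bar u}{\bar\kappa},\qquad G(\ell)=e^{-\lambda\ell}\prod_\mu\Phi(\bar b_\mu(\ell)),\qquad G^*=\sup_\ell G(\ell).$$

Let $\ell_0$ be a constant multiple of $\sqrt{N\log N}$ such that every $\bar b_\mu(\ell_0)\ge2\sqrt{\log N}$. Then

$$G^*\ge\tfrac12e^{-\lambda\ell_0}\ge\exp(-N^{1/2+o(1)}).$$

If $\ell<0$, each row with $a_\mu>0$ contributes a factor at most $\frac12\exp(-\gamma^2\ell^2/(2L^2N))$, both to $G(\ell)$ and to $p_0(x)$. Hence $G(\ell)$ and $e^{-2\lambda\ell}p_0(x)$ are at most

$$\exp\big(2\lambda|\ell|-\Omega(N+\ell^2)\big)\le e^{-\Omega(N)} .$$

Since also $G(\ell)\le e^{-\lambda\ell}$, the supremum $G^*$ is attained at some $\ell^*\in[0,\ell_0+O(1)]$.

**Comparison with the profile.** Call $x$ *central* if $0\le\ell(x)\le2\ell_0$ and $\kappa\ge\bar\kappa/2$. The preceding bound and (A1) give

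$$\sum_{x\text{ not central}}\nu(x)e^{-2\lambda\ell(x)}p_0(x)\le e^{-\Omega(N)}+e^{-4\lambda\ell_0}\le(G^*)^2e^{-2\sqrt N}.\tag{A2}$$

For central $x$ we have $|b_\mu(x)|=O(\sqrt{\log N})$ and

$$\bar\kappa\big(b_\mu(x)-\bar b_\mu(\ell)\big)=(\bar\kappa-\kappa)b_\mu(x)-a_\mu(u-\bar u).$$

Thus, with $\Delta=B_1d(x)\sqrt{\log N}$ for a suitable constant $B_1$,

$$\bar b_\mu(\ell-\Delta)\le b_\mu(x)\le\bar b_\mu(\ell+\Delta).\tag{A3}$$

Consequently, for every $s\ge0$,

$$e^{-\lambda\ell(x)}\prod_\mu\Phi\big(b_\mu(x)+s/\kappa\big)\le G^*\exp(\lambda\Delta+2\lambda s/\gamma).\tag{A4}$$

By (A1), $\mathbb E_\nu e^{2\lambda\Delta}\le e^{O(\Lambda)}$.

**A lower bound on $\hat Z$.** We claim that, uniformly for $s\in[0,2\ell_0]$,

$$\nu(s\le\ell\le s+\log N)\ge N^{-O(1)}.$$

To see this, tilt $\nu$ by $e^{\zeta\ell}$. For $\zeta\in[0,1]$, the variance of $\ell$ remains of order $N$. Since $\mathbb E_\nu\ell=0$, some $\zeta=O(\sqrt{\log N/N})$ gives mean $s$. By the Berry–Esseen theorem, the window has tilted probability at least $N^{-1/2}$. Since $\mathbb E_\nu e^{\zeta\ell}\ge1$, undoing the tilt costs at most a factor $e^{\zeta(s+\log N)}=N^{O(1)}$. This proves the claim.

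By (A1), the claim remains true if we also require $d\le B_2\sqrt{\log N}$, for a large constant $B_2$. Take $s=\ell^*+B_1B_2\log N$. The resulting packings are central and satisfy $\ell-\Delta\ge\ell^*$. By (A3), they have $e^{-\lambda\ell}p_0\ge G^*e^{-O(\lambda\log N)}$. Therefore

$$\hat Z\ge G^*e^{-O(\Lambda)},\tag{A5}$$

which proves the first assertion of the lemma.

**Part (a).** The sum in question equals $\hat Z^{-2}\sum_x\nu(x)e^{-2\lambda\ell}p_0(x)^2$. Apply (A2), (A4) with $s=0$, and (A5).

**Part (b).** The quantity to be bounded is $\hat Z^{-1}\sum_x\omega(x)\,\mathbb E_0\,p_k(x)^{1/2}$. By Jensen's inequality, $\mathbb E_0p_k^{1/2}\le p_0^{1/2}$. Cauchy–Schwarz and (A2) give

$$\sum_{x\text{ not central}}\omega(x)p_0(x)^{1/2}\le G^*e^{-\sqrt N}.\tag{A6}$$

For central packings we use the inequality

$$\Phi(b)^{1/2}\le\Phi(b+2t)+e^{-t^2/4}\qquad(t\ge0).$$

If $b\ge-t$, its right side is at least one. If $b<-t$, its left side is at most $e^{-t^2/4}$.

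Choose $t=O(\sqrt{\log N})$ so that $e^{-t^2/4}\le N^{-2}\Phi(b_\mu(x))$ for all $\mu$ and all central $x$. Put $s=2tL\sqrt n\ge2t|P_kx|$, and let $q_\mu$ be the $\mu$th factor in (3). Then

$$q_\mu^{1/2}\le\mathbb P(g_\mu\cdot x\le\gamma\ell+s\mid\mathcal F_k)+e^{-t^2/4}.$$

This also holds when $P_kx=0$, since $q_\mu$ is then an indicator. Taking expectations gives

$$\mathbb E_0q_\mu^{1/2}\le(1+N^{-2})\,\Phi(b_\mu(x)+s/\kappa).$$

The rows are independent given $\mathcal F_0$. By (A4), the central packings therefore contribute at most $G^*\exp O(\Lambda+\lambda s)$ to the sum over $x$. Since $\lambda s=O(\sqrt{n\Lambda})$, part (b) follows from (A5) and (A6). ∎

## Appendix B. Proof of Lemma 2

**Part (a).** Centrality and $d(x)$ depend only on the type. By (A5) and (A6), the non-central packings have $\hat\pi$-mass at most $e^{O(\Lambda)-\sqrt N}$. A dominant node $A$ is therefore central, which gives the bounds on $\kappa$ and $b_\mu$.

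Lemma 1(a) gives $\nu(A)\ge N^{-10}e^{-O(\Lambda)}$. By (A1), it follows that $d=O(\sqrt\Lambda)$ and $\Delta\le N^{o(1)}$ on $A$. Moreover,

$$e^{-\lambda\ell(x)}p_0(x)=\hat Z\,\hat\pi(A)/\nu(A)\ge G^*e^{-O(\Lambda)}.$$

Since $\ell(x)\ge0$, this proves the bound on $p_0$. Together with (A3), it also gives

$$G(\ell+\Delta)\ge G^*\exp(-N^{o(1)}).\tag{B1}$$

**Part (b).** Put $H(\ell)=(\gamma/\bar\kappa)\sum_\mu h(\bar b_\mu(\ell))$, so that $(\log G)'=H-\lambda$. We have

$$0<-(\log h)'(b)=b+h(b)\le1+|b|.$$

Hence $|(\log H)'|=O(\sqrt{\log N/N})$ on $[-3\ell_0,3\ell_0]$. On an interval of length $N^{1/4}$ in this range, $H$ varies by a factor $1+o(1)$.

Suppose that $|H(\ell+\Delta)/\lambda-1|$ exceeded a positive constant. Moving a distance $N^{1/4}$ in the appropriate direction would then increase $\log G$ by $\Omega(N^{1/4})$, contradicting (B1). Therefore

$$H(\ell\pm\Delta)=(1+o(1))\lambda.\tag{B2}$$

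Part (b) follows from (A3), the monotonicity of $h$ and $\kappa/\bar\kappa=1+o(1)$.

**Part (c).** Put $\Psi(\ell)=\sum_\mu(1-\Phi(\bar b_\mu(\ell)))$, a decreasing function of $\ell$. The ratio $h(b)/(1-\Phi(b))$ is of order $1+|b|$. So (B2) gives $\Psi(\ell\pm\Delta)=N^{1/2+o(1)}$.

Fix $\epsilon\in(0,1)$ and set

$$\ell_\pm=\gamma^{-1}\sqrt{(1\pm\epsilon)(\bar u^2+\bar\kappa^2)\log N}.$$

Averaged over the $a_\mu$, the sum $\Psi(\ell_\pm)$ has mean

$$K\Big(1-\Phi\big(\sqrt{(1\pm\epsilon)\log N}\big)\Big)=N^{(1\mp\epsilon)/2+o(1)}.$$

Its variance is at most its mean, so whp it lies within a factor two of that mean. On this event, every dominant node satisfies

$$\ell_-<\ell-\Delta\le\ell+\Delta<\ell_+.$$

Since $\epsilon$ is arbitrary, part (c) follows.

**Part (d).** By the last display and (A3), $b_\mu(x)\ge\bar b_\mu(\ell_-)$. Put

$$\rho=\frac{\bar u^2}{\bar u^2+\bar\kappa^2}\le1-\Omega(1),\qquad t^2=(1-\epsilon)\log N.$$

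The variable $b=\bar b_\mu(\ell_-)$ is normal with mean $t/\sqrt{1-\rho}$ and variance $\rho/(1-\rho)$. A Gaussian integral gives

$$\mathbb E\,e^{-\frac23b_+^2}\le\mathbb P(b\le0)+\mathbb E\,e^{-\frac23b^2}\le e^{-t^2/(2\rho)}+e^{-2t^2/(3+\rho)}\le2N^{-2(1-\epsilon)/(3+\rho)}.$$

Since $\rho$ is bounded away from one, we can fix $\epsilon$ and $\delta$ so that $2(1-\epsilon)/(3+\rho)\ge\frac12+2\delta$. Summing over $\mu$ and applying Markov's inequality proves part (d). ∎
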